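# A short approach to the cycle and clique facets of the network matrix polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the facet theorems of Figueiredo, Labbé and de Souza for the network matrix polytope of a signed graph. A standard dimension count handles necessity and sufficiency together. What remains is a parity count for odd negative cycles and the choice of two vertices for negative cliques without parallel edges. Partitionable cliques follow by switching. Two of the published "only if" statements are false as printed. For each we give a counterexample and prove an exact characterization that contains the published "if" statement.

*Keywords:* Network matrix; Signed graph; Facets of polyhedra; Switching

## 1. Introduction

Linear programs can often be solved faster when many of their rows form a *network matrix*, that is, a $\{-1,0,+1\}$-matrix in which no column has two equal non-zero entries. It is therefore useful to find a largest set of rows that takes this form after some rows are multiplied by $-1$. Gülpinar et al. [6] reduced this task to finding a largest balanced induced subgraph of a signed graph.

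The associated polytope was introduced by Barahona and Mahjoub [2], and its all-negative case was studied further in [5]. As reported in [4], the results of [2] cover cycle inequalities in graphs without parallel edges and negative clique inequalities in graphs without positive edges. Figueiredo, Labbé and de Souza [4] treated arbitrary signed graphs. Theirs are the only proofs we know at this level of generality.

No theorem of [4] is labeled as the main one. We take its main result to be the facet characterization of the cycle and clique inequalities on which its branch-and-cut algorithm is built. This has three parts.

- **Odd negative cycles** [4, Theorem 4.7]. The printed conditions are sufficient. They become necessary once a bound on the number of cycles is read as a bound on the number of *chordless* cycles. We prove this in Theorem 3.3 and show that the literal reading is false.
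- **Negative cliques** [4, Theorem 4.8]. We prove this exactly as stated, in Theorem 3.5.
- **Partitionable cliques** [4, Theorem 4.10]. The printed condition is sufficient but not necessary. Corollary 3.6 gives the exact condition.

As in [4], the two clique characterizations assume that there are no parallel edges inside the clique. We also reprove the other theorems of [4, Section 4]. No result of [4] is used.

The tools are classical. Lemma 3.1 is a form of sequential lifting with zero coefficients [9,10]. Related facet criteria appear in [1,8], and the comparisons of tight sets that we use also occur in [4]. Switching is a basic operation on signed graphs [11]. Coutinho [3, Proposition 7.3] recently used switched negative cliques, also called antibalanced cliques, to describe a relaxation of the polytope for graphs without parallel edges. Our contribution is the shorter derivation and the two corrections.

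Our notation is as follows. A signed graph $G=(V,E,s)$ has $n$ vertices, no loops, and at most one edge of each sign between two vertices. Two vertices joined by edges of both signs form a *parallel pair*, and these edges are called *parallel*. The sets $N^-(i)$ and $N^+(i)$ consist of the vertices joined to $i$ by a negative and by a positive edge, respectively, and $N^\pm(i)=N^-(i)\cap N^+(i)$.

An *odd negative cycle* is a cycle that uses no parallel edge and has an odd number of negative edges. A *chord* is any edge of $G$ joining two non-consecutive vertices of a cycle. A *hole* is a chordless cycle, possibly a triangle. We use the same letter for a cycle and its vertex set. We write $S+i$ for $S\cup\{i\}$, $S-i$ for $S\setminus\{i\}$, $y(S)$ for $\sum_{i\in S}y_i$, $y^S$ for the incidence vector of $S$, and $e_i$ for $y^{\{i\}}$.

Section 2 defines the polytope, Section 3 contains the proofs, and Section 4 compares them with the original ones.

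## 2. Signed graphs and feasible sets

Call $I\subseteq V$ *feasible* if it contains no parallel pair and no odd negative cycle. The network matrix polytope of [4] is
$$P_{G,s}=\operatorname{conv}\{y^I : I\text{ is feasible}\}.$$
It has dimension $n$, because the empty set and all singletons are feasible. The feasible sets are those inducing balanced subgraphs [7], but we will not need this fact.

A chord of an odd negative cycle either joins a parallel pair or splits the cycle into two shorter cycles, one of which is odd negative. On the other hand, deleting a vertex from an odd negative hole leaves an induced path. This gives the following remark.

**Remark 2.1.** An odd negative cycle $C$ is chordless if and only if $C-j$ is feasible for every $j\in C$. Consequently, the minimal infeasible sets are the parallel pairs and the odd negative holes.

## 3. On the facets of the network matrix polytope

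Let $\mathcal I$ be a family of subsets of a finite set $U$, closed under taking subsets. Consider an inequality $a^Ty\le\alpha$ with non-empty support $S=\{i:a_i\ne0\}$. A set $I\in\mathcal I$ is *tight* if $a(I)=\alpha$. An element $i\in U\setminus S$ is *addable* if $T+i\in\mathcal I$ for some tight $T\subseteq S$. For $W\subseteq U$, let $L_W$ be the affine hull of the incidence vectors of the tight subsets of $W$.

**Lemma 3.1.** *We have $\dim L_U=|U|-1$ if and only if $\dim L_S=|S|-1$ and every element of $U\setminus S$ is addable.*

**Proof.** If $I$ is tight, then $I\cap S$ is tight and every element of $I\setminus S$ is addable. If $i$ is addable, then $e_i=y^{T+i}-y^T$ is a difference of two points of $L_U$. Hence
$$L_U=L_S+\operatorname{span}\{e_i: i\text{ is addable}\}.$$
Thus $\dim L_U$ equals $\dim L_S$ plus the number of addable elements. The claim follows because $\dim L_S\le |S|-1$. □

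For the feasible subsets of $V$, the lemma says exactly when a valid inequality defines a facet of $P_{G,s}$. We first apply it to [4, Theorem 4.4]. Let $H$ be the graph whose edges are the parallel pairs and whose vertices are the ends of these pairs.

**Theorem 3.2** (*Stable set inequalities*). *Let $a^Ty\le\alpha$, with support $S$, define a facet of the stable set polytope of $H$. Then it is valid for $P_{G,s}$. If all edges of $G$ inside $S$ are parallel, it defines a facet of $P_{G,s}$.*

**Proof.** A feasible set meets $V(H)$ in a stable set of $H$, which gives validity. Under the hypothesis on $S$, a subset of $S$ is feasible exactly when it is stable in $H$, and it then spans no edge of $G$.

Lemma 3.1, applied to the stable sets of $H$, gives $\dim L_S=|S|-1$. For each $i\in V(H)\setminus S$, it also gives a tight $T\subseteq S$ such that $T+i$ contains no parallel pair. For $i\notin V(H)$, any tight $T\subseteq S$ has this property. All edges inside $T+i$ meet $i$, so they form no cycle and $T+i$ is feasible. Now apply the lemma to the feasible sets. □

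We turn to the main results.

**Theorem 3.3** (*Odd negative cycle inequality*). *For an odd negative cycle $C$, the valid inequality $y(C)\le|C|-1$ defines a facet of $P_{G,s}$ if and only if*

(i) *$C$ has no chord;*

(ii) *$|N^\pm(i)\cap C|\le1$ for every $i\notin C$;*

(iii) *for every $i\notin C$, the set $C+i$ contains at most two odd negative holes, and any vertex of $N^\pm(i)\cap C$ lies on all odd negative cycles in $C+i$.*

**Proof.** The tight subsets of $C$ are the feasible sets of the form $C-j$, and the $|C|$ vectors $y^C-e_j$ are affinely independent. By Remark 2.1, $\dim L_C=|C|-1$ is therefore equivalent to (i).

Assume (i) and fix $i\notin C$. By Lemma 3.1, it suffices to show that (ii) and (iii) hold for $i$ exactly when $C+i-j$ is feasible for some $j\in C$.

Suppose they hold. Take $j\in N^\pm(i)\cap C$ if possible. Otherwise take $j\in C$ on the second odd negative hole of $C+i$, or arbitrarily if $C$ is the only one. Then $C+i-j$ is feasible by Remark 2.1.

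Conversely, suppose $C+i-j$ is feasible. Then $j$ lies in every parallel pair and every odd negative cycle of $C+i$, so only the bound on holes needs proof. Call the non-parallel edges from $i$ to $C$ *spokes*. With fewer than two spokes, $C$ is the only odd negative cycle in $C+i$. Otherwise the spokes cut $C$ into arcs, and each arc forms a cycle with its two spokes, called a *sector*. Every odd negative hole in $C+i$ other than $C$ is a sector, since an intermediate spoke would be a chord.

Each edge of $C$ lies in one sector and each spoke lies in two. The number of odd negative sectors is therefore odd. All of them contain $j$, which lies in at most two sectors. Hence there is exactly one. □

Condition (iii) of [4, Theorem 4.7] has "at most two odd negative cycles" in place of our bound on holes. That condition is stronger, so its sufficiency follows from Theorem 3.3. Taken literally, it is not necessary.

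**Remark 3.4.** Let $C=(1,2,3,4,5,6)$ have $(1,2)$ as its only negative edge. Add a vertex $7$ with positive edges to $1$, $3$ and $5$. The set $C+7-2$ spans only positive edges, so $7$ is addable and $y(C)\le5$ defines a facet. Yet the graph has four odd negative cycles:
$$C,\qquad(7,1,2,3),\qquad(7,1,2,3,4,5),\qquad(7,5,6,1,2,3).$$

Next we consider *negative cliques*, the vertex sets in which every two vertices are joined by a negative edge.

**Theorem 3.5** (*Negative clique inequality*). *For a negative clique $K$ with $|K|\ge3$, the inequality $y(K)\le2$ is valid for $P_{G,s}$. If $K$ contains no parallel pair, it defines a facet if and only if*

(i) *$K$ is maximal among negative cliques;*

(ii) *$|N^+(i)\cap K|\le|K|-1$ for every $i\notin K$;*

(iii) *$|N^\pm(i)\cap K|\le|K|-2$ for every $i\notin K$.*

**Proof.** Any three vertices of $K$ contain a parallel pair or form an odd negative triangle, which gives validity. If $K$ has no parallel pair, all its two-element subsets are tight. Since $|K|\ge3$, the differences of their incidence vectors include every $e_j-e_k$ with $j,k\in K$. So $\dim L_K=|K|-1$.

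Fix $i\notin K$, and put $A=K\setminus N^-(i)$ and $B=K\setminus N^+(i)$. For distinct $j,k\in K$, the set $\{i,j,k\}$ is infeasible exactly when $j$ or $k$ lies in $N^\pm(i)$, or both lie in $N^-(i)$, or both lie in $N^+(i)$. Thus $i$ is addable exactly when some two-element subset of $A\cup B$ meets both $A$ and $B$. Such a subset exists if and only if
$$A\ne\emptyset,\qquad B\ne\emptyset,\qquad |A\cup B|\ge2.$$
Required for every $i\notin K$, these are conditions (i), (ii) and (iii). Lemma 3.1 completes the proof. □

A *partitionable clique* is a set $K$ with $|K|\ge3$, partitioned into non-empty negative cliques $K^1$ and $K^2$, such that each vertex of $K^1$ has a positive edge to each vertex of $K^2$.

**Corollary 3.6** (*Partitionable clique inequality*). *For a partitionable clique $K$, the inequality $y(K)\le2$ is valid for $P_{G,s}$. Suppose that $K$ contains no parallel pair. Then the inequality defines a facet if and only if no vertex $i\notin K$ satisfies any of the following:*

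(a) *$K^1\subseteq N^-(i)$ and $K^2\subseteq N^+(i)$;*

(b) *$K^1\subseteq N^+(i)$ and $K^2\subseteq N^-(i)$;*

(c) *$|N^\pm(i)\cap K|\ge|K|-1$.*

*In particular, it defines a facet if $K^1$ and $K^2$ are both maximal negative cliques.*

**Proof.** Switch at $K^2$, that is, reverse the sign of every edge with exactly one end in $K^2$. Parallel pairs are preserved, and every cycle contains an even number of reversed edges, so the polytope is unchanged. The set $K$ becomes a negative clique, and (a)–(c) are the failures of conditions (i)–(iii) of Theorem 3.5. For the last statement, each of (a)–(c) puts $K^1$ or $K^2$ inside $N^-(i)$. □

The last statement is the "if" part of [4, Theorem 4.10]. Its converse, also asserted there, fails.

**Remark 3.7.** Take a partitionable clique without parallel pairs, with $K^1=\{1,2\}$ and $K^2=\{3,4\}$. Add a vertex $5$ whose only edges are negative edges to $1$ and $2$. Then $K^1$ is not a maximal negative clique. However, none of (a)–(c) holds, so $y(K)\le2$ defines a facet.

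The remaining theorems of [4, Section 4] are also quick to prove. Lemma 3.1 with $S=\{i\}$ shows that $y_i\ge0$ always defines a facet, and that $y_i\le1$ does so exactly when $N^\pm(i)=\emptyset$. This is [4, Theorem 4.3]. The next statement combines [4, Theorems 4.11 and 4.12].

**Theorem 3.8** (*Cycle negative and cycle positive odd clique inequalities*). *Let $K$ be a cyclically ordered vertex set of odd size at least three.*

(a) *If consecutive vertices are joined by negative edges and all other pairs by positive edges, then $y(K)\le\max\{\lfloor|K|/2\rfloor,3\}$ is valid for $P_{G,s}$.*

(b) *If the two signs are interchanged, then $y(K)\le3$ is valid when $|K|=5$, and $y(K)\le4$ is valid when $|K|\ge7$.*

**Proof.** A triangle with one or three negative edges has an infeasible vertex set, whether or not it uses parallel edges.

(a) We may assume $|K|\ge5$. A feasible $I\subseteq K$ with $|I|>\lfloor|K|/2\rfloor$ contains two consecutive vertices $u,v$. Let $t,u,v,w$ be consecutive. Any other vertex of $K$ forms a triangle with $u,v$ that has one negative edge, so $I\subseteq\{t,u,v,w\}$. The set $\{t,u,w\}$ also spans such a triangle, so $|I|\le3$.

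(b) If $|K|=5$, any four vertices include three consecutive ones, which span a triangle with one negative edge. If $|K|\ge7$, any five vertices induce a union of paths in the cycle. Three of them are therefore pairwise non-consecutive, and these span a triangle with three negative edges. □

## 4. Concluding remarks

The proofs above dispense with several steps of [4]:

- The six separate necessity arguments for cycles and negative cliques are no longer needed. In both theorems the conditions come from the equivalence in Lemma 3.1.
- The two inductions with rounding, which establish validity of the clique inequalities, are replaced by the inspection of one triangle.
- Partitionable cliques need no facet proof of their own, since switching leaves the polytope unchanged.
- The block matrix for stable set facets, and the normal form assumed for its rows, are replaced by two applications of the same lemma.

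The main added step is the sector count in Theorem 3.3. It proves the link between condition (iii) and the existence of a removable vertex, which [4] asserts with reference to a figure. It also explains why that condition has to count holes.
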